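\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\mathbf E}}
\newcommand{\Pp}{{\mathbf P}}
\newcommand{\I}{{\mathbf 1}}
\newcommand{\F}{{\cal F}}

\begin{document}

\title{The capacity of adaptive ALOHA\\ with symmetric multiple departure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Foss, Turlikov and Grankin showed that adaptive ALOHA can carry any input rate if each success also removes the nearby messages on a sphere. We determine how far this extends. Let messages have i.i.d.\ types, and let removals be governed by an arbitrary symmetric kernel. For i.i.d.\ input with finite mean, under mild non-degeneracy assumptions, we prove that the capacity is $1/(e\delta)$, where $\delta$ is the Hall deficiency of the kernel. Above this rate, every protocol in which all users transmit with the same probability is unstable. Below it, there are stable centralised, ternary-feedback and binary-feedback protocols. We also give two lower bounds on the delay for Poisson input. In particular, a rotation-invariant two-colour variant of the model can be stabilised at every rate, yet has infinite mean delay beyond a finite rate.
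\end{abstract}

\section{Introduction}

When several sensors observe one event, a single report is enough. Foss, Turlikov and Grankin \cite{FTG} modelled this by a random multiple access system with {\it multiple departure}. Messages are placed uniformly on a sphere, and a successful message takes with it all messages within distance $r$. In each slot all users transmit with a common probability, which is chosen adaptively. Without multiple departure, such protocols have capacity $e^{-1}$, for ternary feedback \cite{Haj} as well as for ``success--nonsuccess'' feedback \cite{FHT,Che}. With it, Theorems 1 and 2 of \cite{FTG} give stability at every input rate. That paper also conjectures that the mean delay stays bounded as the rate grows, and states the bound $e/S$ for its limit, where $S$ is the measure of a neighbourhood. Delay estimates for a related system appear in \cite{BGT}.

We ask for which neighbourhood rules the capacity is infinite, and what it equals otherwise. For every symmetric rule and finite-mean input, the answer is
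$$
\text{capacity}=1/(e\delta),
$$
where $\delta\in[0,1]$ measures the failure of Hall's marriage condition (Theorems \ref{T1} and \ref{T2} give the precise assumptions). The classical system has $\delta=1$, and the system of \cite{FTG} has $\delta=0$. The size of the neighbourhoods need not matter. Suppose that a fraction $\alpha<1/2$ of the sensors cover the whole sphere, while the others cover single points. Any success of a sensor of the first kind removes all waiting messages. Nevertheless, the capacity is only $e^{-1}/(1-2\alpha)$. Theorems \ref{T3} and \ref{T4} show that, even when $\delta=0$, neither the bound $e/S$ nor the conjecture carries over to general rules.

Hall-type conditions are familiar from the stochastic matching model of Mairesse and Moyal \cite{MM}, where compatible items of finitely many classes leave in pairs; see \cite{Man} for a spatial version. There, the necessity of the condition follows by counting along each trajectory, and its sufficiency depends on the matching policy \cite{MM,MP}. In our system a departing group may be arbitrarily large, so the count holds only in the mean. Moreover, the protocol has no control over which message succeeds. We show that this blind choice is asymptotically as good as a maximum matching, for any space of types. One step uses a compactness argument from the theory of matchings in graphons \cite{HHP,DH}.

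\section{The Model and the Protocols}

Let $(\Omega,\mu)$ be a standard Borel probability space of {\it types}, and let $K:\Omega^2\to[0,1]$ be measurable, with $K(x,y)=K(y,x)$. In slot $n\ge0$ there are $\xi_n$ arrivals, which join the system at time $n+1$. The $\xi_n$ are i.i.d.\ with mean $\lambda\in(0,\infty)$. The types are i.i.d.\ with law $\mu$, independently of the $\xi_n$. We use the same letter for a message and its type.

Let $X_n$ be the finite set of messages present at time $n$, and $N_n=|X_n|$. Each of them transmits independently with probability $p_n$. Let $B_n$ be the number of transmissions and $J_n=\I\{B_n=1\}$. If $J_n=1$, the transmitted message $x$ is the {\it winner}. It leaves, and it {\it erases} each other $y\in X_n$ independently with probability $K(x,y)$. With $V_n$ the total number of departures,
$$
N_{n+1}=N_n-V_n+\xi_n .
$$
In \cite{FTG}, $\Omega$ is the sphere of area 1 and radius $R=1/\sqrt{4\pi}$, the law $\mu$ is uniform, and $K(x,y)=\I\{|x-y|\le r\}$.

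A {\it protocol} is any rule, possibly randomised, that chooses $p_n$ from $X_n$ and the past. Let $\F_n$ be the history up to and including this choice. Put
$$
s_n=\Pp(J_n=1\mid\F_n),\qquad \theta_n=s_n/N_n,
$$
with $\theta_n=0$ if $N_n=0$. For $N_n\ge1$ we have
\begin{equation}\label{q}
s_n\le q(N_n),\qquad q(k)=(1-1/k)^{k-1}\downarrow e^{-1}.
\end{equation}
All our results rest on the following symmetry: for distinct $x,y\in X_n$, in slot $n$,
\begin{equation}\label{sym}
\begin{split}
\Pp(x\text{ erases }y\mid\F_n)&=\theta_nK(x,y)\\
&=\Pp(y\text{ erases }x\mid\F_n).
\end{split}
\end{equation}

The positive results concern three protocols, one for each kind of information considered in \cite{FTG}.

(1) {\it Centralised.} Here $p_n=1/\max(N_n,1)$. This protocol is in the class ${\cal A}_1$ of \cite{FTG}.

(2) {\it Ternary feedback.} Fix $\gamma\in(0,1)$. The probability $p_n\in(0,1]$ is multiplied by $e^{-\gamma}$ after a collision, is kept after a success, and becomes $\min(1,e^{(e-2)\gamma}p_n)$ after an empty slot. This protocol is in the class ${\cal A}_2$ of \cite{FTG}, which goes back to \cite{Haj}. The ratio $e-2$ is classical \cite{Kel}.

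(3) {\it Binary feedback.} Fix $v\in(0,e^{-1})$. The users keep $p_n\in(0,e^{-1}]$ and a credit $C_n\in[0,p_n^{-1/4}]$. If $C_n+J_n\ge v$, then
$$
p_{n+1}=p_n,\qquad C_{n+1}=\min(C_n+J_n-v,\,p_n^{-1/4}).
$$
Otherwise there is a {\it restart}: $C_{n+1}=0$, and $\log(1/p_{n+1})$ is drawn afresh from the density $u^{-2}$ on $[1,\infty)$. This protocol is not in the class ${\cal A}_3$ of \cite{FTG}, but it likewise uses only the $J_n$ and common randomness.

Define the {\it Hall deficiency}
$$
\delta=\sup\{\mu(A)+\mu(A')-1:\ K=0\text{ a.e.\ on }A\times A'\}.
$$
The choice $A=\Omega$, $A'=\emptyset$ shows that $\delta\ge0$. For a finite graph, $\delta$ is the maximum of $\mu(I)-\mu(\Gamma(I))$ over independent sets $I$, including the empty one, where $\Gamma(I)$ is the set of neighbours of $I$.

{\it Example 1 (balls).} Suppose that $\Omega$ splits into countably many cells, with $K=1$ for any two types in one cell. No cell meets both $A$ and $A'$ in positive measure, so $\delta=0$. This covers balls of a fixed radius $r>0$ in any separable metric space, with any $\mu$.

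{\it Example 2 (two ranges).} A sensor has a uniform location on the sphere. Independently, it is {\it wide}, with range $r>0$, with probability $\alpha\in(0,1)$, and is otherwise {\it narrow}, with range $r_0\le r$. Let $K=1$ if the distance between two sensors is at most the sum of their ranges, and $K=0$ otherwise. If $r_0>0$, then $\delta=0$ by Example 1. If $r_0=0$, then
$$
\delta=(1-2\alpha)^+\quad\text{for every }r>0 .
$$
Indeed, taking $A=A'$ to be the narrow sensors gives $\delta\ge1-2\alpha$. Conversely, split the sphere into cells of diameter at most $r$. If one of $A,A'$ contains a positive measure of wide sensors in a cell, then the other is null in that cell. So a cell contributes to $\mu(A)+\mu(A')$ at most $\max(1,2-2\alpha)$ times its area.

{\it Example 3 (two colours).} A sensor has a uniform location and one of two equally likely colours. Let $K=1$ if the colours differ and the distance is at most $r\in(0,2R]$, and $K=0$ otherwise. Every neighbourhood has measure $S=\pi r^2/2$. If $K=0$ a.e.\ on $A\times A'$, then integrating $K$ over $A\times(\Omega\setminus A')$ gives $S\mu(A)\le S(1-\mu(A'))$. Hence $\delta=0$.

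\section{Stability}

As in \cite{FTG}, a Markov protocol is {\it stable} if the law of the resulting chain converges in total variation, from every initial state, to a unique stationary law. Our first result rules out stability, and does not need the Markov property.

\begin{theorem}\label{T1}
Assume that $\Pp(\xi_1\ge2)>0$ and $\lambda\delta>e^{-1}$. For each $m$ there is a constant $c_m$ such that, for every protocol and every initial state,
$$
\frac1n\sum_{t<n}\Pp(N_t\le m)\le\frac{c_m}{\log n},\qquad n\ge2 .
$$
In particular, no protocol has a stationary regime.
\end{theorem}

{\sc Proof.} Choose $A,A'$ as in the definition of $\delta$ so that $\bar w=\mu(A)+\mu(A')-1$ satisfies $\lambda\bar w>e^{-1}$. Give an arrival of type $x$ the weight $w(x)=\I_A(x)+\I_{A'}(x)-1$, and give each initial message the weight $-1$. Let $H_n$ be the total weight of $X_n$, so that $|H_n|\le N_n$. By \eqref{sym},
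\begin{multline}\label{drift}
\E(H_{n+1}-H_n\mid\F_n)=\lambda\bar w-\theta_nH_n\\
-\theta_n\sum_{\{x,y\}\subset X_n}K(x,y)\bigl(w(x)+w(y)\bigr),
\end{multline}
where the sum is over unordered pairs of distinct messages. Almost surely, all its terms are non-positive. This is clear if $x$ or $y$ is initial. For two arrivals with $K(x,y)>0$, neither $(x,y)$ nor $(y,x)$ lies in $A\times A'$, and so $w(x)+w(y)\le0$. By \eqref{q}, there are $\varepsilon>0$ and an integer $L\ge m$ such that the drift \eqref{drift} is at least $\lambda\bar w-s_n\ge\varepsilon$ whenever $N_n>L$.

Positive drift does not give transience here, since one success may empty the system. We show that it gives long excursions. Condition on $\F_t$ with $H_t>L$, and let $\sigma=\min\{k\ge1:H_{t+k}\le L\}$. Choose $b$ with $\E(\xi_1;\xi_1>b)\le\varepsilon/2$. Optional stopping gives, for $n\ge1$,
\begin{align*}
\varepsilon\E(\sigma\wedge n)&\le\E(H_{t+\sigma\wedge n}-L)\le\E(N_{t+n};\sigma>n)\\
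&\le(N_t+nb)\Pp(\sigma>n)\\
&\quad+\sum_{k<n}\E(\xi_{t+k};\,\xi_{t+k}>b,\,\sigma>k).
\end{align*}
The last sum is at most $\varepsilon\E(\sigma\wedge n)/2$. Therefore
\begin{equation}\label{exc}
\Pp(\sigma>n\mid\F_t)\ge\frac{\varepsilon}{2(N_t+nb)} .
\end{equation}

Now suppose that $N_t\le m$. Fix $k\ge2$ with $\Pp(\xi_1=k)>0$, and $d$ with $dk>L+m$. Consider the event that each of the slots $t,\ldots,t+d-1$ brings $k$ arrivals, all in $A\cap A'$, and that none of these slots except possibly the first has a success. Its probability is bounded away from zero, since $\mu(A\cap A')\ge\bar w$ and $q(2)=1/2$. On this event $H_{t+d}>L$ and $N_{t+d}\le m+dk$. For $t\le T$, put
$$
G_{t,T}=\{N_t\le m\}\cap\{N_j>m\text{ for }t+d\le j\le T+d\}.
$$
By \eqref{exc}, $\Pp(G_{t,T})\ge c\,\Pp(N_t\le m)/(T-t+1)$ with a constant $c>0$. For fixed $T$, at most $d$ of these events occur together, so
$$
\sum_{t\le T}\frac{\Pp(N_t\le m)}{T-t+1}\le\frac dc .
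$$
Summing over $T<2n$ proves the theorem with $c_m=2d/c$. \hfill$\Box$

{\it Remark.} The assumption $\Pp(\xi_1\ge2)>0$ is needed. Without it, protocol (1) started from the empty state never holds two messages.

The bound of Theorem \ref{T1} is attained with each kind of information.

\begin{theorem}\label{T2}
Assume that $\Pp(\xi_1=0)>0$ and $\lambda\delta<e^{-1}$. Then protocol (1) is stable, protocol (2) is stable for all sufficiently small $\gamma$, and protocol (3) is stable for all $v$ sufficiently close to $e^{-1}$.
\end{theorem}

We need two lemmas. For sets of messages $F,G$, write $K(F,G)=\sum_{x\in F,z\in G}K(x,z)$. The first lemma is an approximate Hall condition for samples. Its opening step follows \cite{HHP,DH}.

\begin{lemma}\label{L1}
Let $Y$ and $Z$ be the sets of arrivals in two disjoint blocks of $h$ slots. For every $\eta>0$ there is $L>0$ such that, for all large $h$,
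$$
|F|+|G|-|Z|\le\lambda\delta h+\frac LhK(F,G)+\zeta
$$
simultaneously for all $F\subset Y$ and $G\subset Z$, where $\zeta=\zeta(Y,Z)\ge0$ and $\E\zeta\le\eta h$.
\end{lemma}

{\sc Proof.} Put $\eta'=\eta/(4\lambda)$, and view $K$ as an integral operator on $L^2(\mu)$. We claim that there is $L'>0$ such that
\begin{equation}\label{hall}
\int(f+g)\,d\mu-1\le\delta+\eta'+L'\langle f,Kg\rangle
\end{equation}
for all measurable $f,g:\Omega\to[0,1]$. Otherwise there are $f_k,g_k$ with $\int(f_k+g_k)\,d\mu>1+\delta+\eta'$ and $\langle f_k,Kg_k\rangle\to0$. Pass to weak limits $f,g$ along a subsequence. The operator $K$ is compact, so $\langle f,Kg\rangle=0$. Then the sets $\{f>0\}$ and $\{g>0\}$ contradict the definition of $\delta$.

Choose a finite partition $\{\Omega_i\}$ into sets of positive measure, and a kernel $K_0\ge0$, constant on each $\Omega_i\times\Omega_j$, with $L'\|K-K_0\|_1\le\eta'$. Then \eqref{hall} holds with $K_0$ and $2\eta'$ in place of $K$ and $\eta'$. Put $m=\lambda h$. On $\Omega_i$, let
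$$
f=\min\bigl(1,|F\cap\Omega_i|/(m\mu(\Omega_i))\bigr),
$$
and define $g$ from $G$ in the same way. Then
$$
|F|\le m\int f\,d\mu+\sum_i\bigl(|Y\cap\Omega_i|-m\mu(\Omega_i)\bigr)^+,
$$
and similarly for $G$. Also,
$$
m^2\langle f,K_0g\rangle\le K(F,G)+\sum_{x\in Y,z\in Z}|K-K_0|(x,z).
$$
The last sum has mean at most $m^2\eta'/L'$. The sums of positive parts, and $(m-|Z|)^+$, have mean $o(h)$ by the law of large numbers. None of these errors depends on $F$ or $G$. We obtain the statement with $L=L'/\lambda$ and $\E\zeta\le3\eta'm+o(h)$. \hfill$\Box$

The second lemma says that any protocol reduces a large backlog, provided that it keeps the success rate near $e^{-1}$. For an initial state with $N_0=M$, put
$$
\tau=\min\{n:N_n\le M/2\}\wedge M,\qquad
\Lambda=\E\sum_{n<\tau}(e^{-1}-s_n).
$$

\begin{lemma}\label{L2}
Let $\lambda\delta<e^{-1}$. There are $\beta>0$ and $M_0$ such that, for every protocol and every initial state with $N_0=M\ge M_0$, the inequality $\Lambda\le\beta M$ implies $\E N_\tau\le(1-\beta)M$.
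\end{lemma}

{\sc Proof.} Fix $\eta>0$, and take $L$ from Lemma \ref{L1}. All $o(\cdot)$ terms below refer to $M\to\infty$ and are uniform in the protocol and the initial state.

{\it Step 1: a gap in the lifetimes.} The {\it lifetime} of a message is the number of times $n$ at which it belongs to $X_n$. Take $k=\lceil\lambda/\eta\rceil$ and $\ell_j=\lceil M^{a_j}\rceil$, where $1/2<a_0<\dots<a_k<1$ are fixed. The first $M$ slots bring $\lambda M$ arrivals on average. Hence, for some $j<k$, the mean number of them with lifetime in $(\ell_j,\ell_{j+1}]$ is at most $\eta M$. Put $\ell=\ell_j$ and $h=\lfloor\ell_{j+1}/4\rfloor$. These numbers are deterministic, and
$$
\ell=o(h),\qquad h=o(M),\qquad M=o(h^2).
$$

Call a message {\it young} at time $n$ if it arrived in a slot $t$ with $\max(0,n-\ell)\le t<n$. All other messages of $X_n$, including the initial ones, are {\it old}. Let $U_n$ be the number of arrivals in those slots. Over a fixed range of $T\ge h$ consecutive times, for any $b>0$,
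$$
\E\max_nU_n\le b\ell+(T+\ell)\E(\xi_1;\xi_1>b).
$$
Since $b$ is arbitrary,
\begin{equation}\label{U}
\E\max_nU_n=o(T).
\end{equation}
By the same truncation, the largest number of arrivals in $4h$ consecutive slots before time $M$ has mean $o(M)$.

{\it Step 2: counting old messages.} For $z\in X_n$, let $D_n(z)$ be the sum of $K(x,z)$ over old $x\in X_n\setminus\{z\}$. Put
$$
\Phi=\E\sum_{n<\tau}\theta_n\sum_{z\in X_n}D_n(z).
$$
By \eqref{sym}, $\Phi$ has two meanings. It is the mean number of old messages erased in slots $n<\tau$. It is also the mean number of messages erased {\it by} old winners in these slots. In particular, $\Phi\le(1+\lambda)M$.

Let $Y^i$ be the set of arrivals in the block of slots $\Delta_i=[ih,(i+1)h)$, and let ${\cal I}=\{i\ge0:(i+4)h\le\tau\}$. Let $F_i\subset Y^i$ consist of the messages with lifetime greater than $4h$. Let $G_i\subset Y^{i+2}$ consist of the messages that are not erased by an old winner in a slot $n<\tau$. The second meaning of $\Phi$ gives
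\begin{equation}\label{Phi}
\Phi\ge\E\sum_{i\in{\cal I}}\bigl(|Y^{i+2}|-|G_i|\bigr).
\end{equation}

An arrival that becomes old by time $\tau$ has lifetime greater than $\ell$. So either its lifetime is in $(\ell,4h]$, or it lies in some $F_i$ with $i\in{\cal I}$, or it arrived in the last $4h$ slots before $\tau$. Since $\theta_n\le2/M$ for $n<\tau$, the mean number of old winners before $\tau$ is at least $\E\sum_{n<\tau}s_n-2\lambda\ell$. By \eqref{U}, the mean number of young messages at time $\tau$ is $o(M)$. Now subtract the old messages that leave from those that appear, using the first meaning of $\Phi$ and then \eqref{Phi}. We get
\begin{equation}\label{count}
\E N_\tau\le M-\E\sum_{n<\tau}s_n+\E\sum_{i\in{\cal I}}T_i+\eta M+o(M),
\end{equation}
where $T_i=|F_i|+|G_i|-|Y^{i+2}|$.

{\it Step 3: bad blocks.} Put $\varepsilon=\eta/(L(1+\lambda))$. Call $i\in{\cal I}$ {\it good} if

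(a) $U_n\le\varepsilon h$ for all $n\in\Delta_{i+2}\cup\Delta_{i+3}$;

(b) $N_n\le(\lambda+2)M$ for all $n\le M$;

(c) $s_n\ge1/4$ in at least half of the slots of $\Delta_{i+3}$.

\noindent The other $i\in{\cal I}$ are {\it bad}. By \eqref{U} and the law of large numbers, the mean number of indices that violate (a) or (b) is $o(M/h)$. By \eqref{q}, for $n<\tau$,
$$
e^{-1}-s_n\ge\tfrac19\I\{s_n<1/4\}-o(1).
$$
So the mean number of indices that violate (c) is at most $(18\Lambda+o(M))/h$. We always have $T_i\le|Y^i|$, and $\E(|Y^i|-\lambda h)^+=o(h)$. Hence
\begin{equation}\label{bad}
\E\sum_{i\text{ bad}}T_i\le18\lambda\Lambda+o(M).
\end{equation}

{\it Step 4: good blocks.} Let $i$ be good and $z\in G_i$. Throughout $\Delta_{i+2}\cup\Delta_{i+3}$, all messages of $F_i$ are present and old. So $K(F_i,\{z\})\le D_n(z)$ at each such time $n$ at which $z$ is present. There are two cases.

First, $z$ may be present throughout $\Delta_{i+3}$. By (b) and (c), the sum of $\theta_n$ over this block is at least $h/(8(\lambda+2)M)$. Hence
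$$
K(F_i,\{z\})\le\frac{8(\lambda+2)M}{h}\sum_{n\in\Delta_{i+3}}\theta_nD_n(z).
$$
The sum over all such $i$ and $z$ has mean at most $8(\lambda+2)M\Phi/h$.

Otherwise $z$ leaves in a slot $n\in\Delta_{i+2}\cup\Delta_{i+3}$. Since $z\in G_i$, it either wins or is erased by a young winner. Given $\F_n$, any message of $X_n$ leaves in one of these ways with probability at most $\theta_n(1+U_n)$. So, by (a), the sum of $K(F_i,\{z\})$ over these $i$ and $z$ has mean at most
$$
\E\sum_{n<\tau}\I\{U_n\le\varepsilon h\}\theta_n(1+U_n)\sum_{z\in X_n}D_n(z)\le(1+\varepsilon h)\Phi .
$$

Since $M=o(h^2)$, the two cases together give
$$
\frac Lh\,\E\sum_{i\text{ good}}K(F_i,G_i)\le\eta M+o(M).
$$
Apply Lemma \ref{L1} to each pair $Y^i,Y^{i+2}$ with $(i+4)h\le M$. As $h|{\cal I}|\le\tau$, we obtain
\begin{equation}\label{good}
\E\sum_{i\text{ good}}T_i\le\lambda\delta\,\E\tau+2\eta M+o(M).
\end{equation}

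{\it Step 5: conclusion.} By \eqref{count}--\eqref{good},
\begin{multline}\label{main}
\E N_\tau-M\le-(e^{-1}-\lambda\delta)\E\tau\\
+(1+18\lambda)\Lambda+3\eta M+o(M).
\end{multline}
Choose $\beta\in(0,1/4)$ and $\eta$ so small that
$$
(2+18\lambda)\beta+3\eta<(e^{-1}-\lambda\delta)/(4\lambda+2).
$$
If $\E\tau\ge M/(4\lambda+2)$, the lemma follows from \eqref{main}. Otherwise, since $N_\tau\le M/2$ on $\{\tau<M\}$,
\begin{align*}
\E N_\tau-M&\le\lambda\E\tau-\tfrac12M\,\Pp(\tau<M)\\
&\le(\lambda+\tfrac12)\E\tau-M/2\le-M/4 .
\end{align*}
This completes the proof. \hfill$\Box$

{\sc Proof of Theorem \ref{T2}.} Let $\Psi_n$ be $0$, $\log(1/p_n)$ or $C_n$ for protocol (1), (2) or (3), respectively. The chain {\it regenerates} when the system is empty and, in addition, $p_n=1$ for protocol (2), or a restart has just occurred for protocol (3). Since $\Pp(\xi_1=0)>0$, a regeneration cycle has length one with positive probability. It is therefore enough to show that the mean time to regeneration is finite from every state, and that the cycles have finite mean length.

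Take $\beta$ from Lemma \ref{L2}. We verify the following properties, with suitable constants $c_0,c>0$.

(i) If $\Psi_0\ge\sqrt{N_0}+c_0$, then $\E\Psi_1\le\Psi_0-c$.

(ii) Uniformly over states with $N_0=M$ and $\Psi_0<\sqrt M+c_0$, we have $\E\Psi_\tau=o(M)$, and $\Lambda\le\beta M$ for large $M$.

(iii) From any set of states on which $N$ and $\Psi$ are bounded, the chain regenerates within a bounded time with probability bounded away from zero.

These suffice, by the Foster criterion with state-dependent steps (see \cite{FK}). Indeed, let ${\cal L}_n=N_n+(\lambda+1)\Psi_n/c$. In case (i), $\cal L$ decreases in the mean by at least 1 in one slot. In case (ii) with $M$ large, Lemma \ref{L2} shows that it decreases in the mean by at least $\beta M/2$ in $\tau\le M$ slots. The remaining states form a set $\cal C$ as in (iii). By concatenating these steps, we see that the mean time to reach $\cal C$ is at most $2{\cal L}_0/\beta$. Since $\Psi$ grows by at most 1 per slot, the mean of $\cal L$ after one attempt to regenerate from $\cal C$ is bounded. The number of attempts needed has a geometric tail, and the required means are finite.

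To check (ii), we use $\widetilde N_n=\max(N_n,M/2)$ and
$$
W=\sum_{n<\tau}|\log\widetilde N_{n+1}-\log\widetilde N_n| .
$$
An upward step is at most $2\xi_n/M$, and the downward steps exceed the upward ones by at most $\log2$ in total. Hence $\E W\le4\lambda+1$.

{\it Protocol (1).} Property (i) is vacuous, and (ii) holds because $\Lambda\le0$. For (iii), consecutive successes without arrivals empty the system.

{\it Protocol (2).} Take $c_0=3$. In case (i), both $p_0$ and $p_0N_0$ are at most $e^{-3}$. The slot is empty with probability at least $1-e^{-3}$, which gives (i) with $c=\gamma/2$.

For (iii), suppose that there are no arrivals. If $N_0\ge2$, one collision moves $p$ away from 1. Consecutive successes then empty the system, and empty slots bring $p$ to 1. This takes a bounded number of steps, each with probability bounded below.

For (ii), note that $\Pp(B_n\ge2\mid\F_n)\le p_nN_n$. So the drift of $1/p_n$ is at most $2N_n$, and $\E(1/p_\tau)\le1/p_0+2(1+\lambda)M^2$. By Jensen's inequality, $\E\Psi_\tau=O(\sqrt M)$.

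To bound $\Lambda$, put $u_n=\log(p_n\widetilde N_n)$ and
$$
\varphi(u)=\sqrt{1+u^2},\qquad g(x)=(e-1+x)e^{-x}-1 .
$$
For $n<\tau$ and $x=e^{u_n}$, the Poisson approximation gives, uniformly in $p_n$,
$$
\Pp(B_n=0\mid\F_n)=e^{-x}+o(1),\qquad s_n=xe^{-x}+o(1).
$$
So the step of $\log p_n$, before truncation at $p=1$, has mean $\gamma g(x)+o(1)$. For large $M$, truncation occurs only when $u_n>0$, and it then reduces $\varphi$. The function $g$ is strictly decreasing, and $g(1)=0$. Thus $\psi(u)=-\varphi'(u)g(e^u)$ is continuous, is positive for $u\ne0$, and has positive limits at $\pm\infty$. Consequently there is $c_\beta>0$, independent of $\gamma$, such that
$$
e^{-1}-e^u\exp(-e^u)\le\beta/2+c_\beta\psi(u)\quad\text{for all }u.
$$
Since $|\varphi'|\le1$ and $\varphi''\le1$, summing the increments of $\varphi(u_n)$ gives
$$
\gamma\,\E\sum_{n<\tau}\psi(u_n)\le\varphi(u_0)+\E W+\gamma^2M/2+o(M).
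$$
Here $\varphi(u_0)=O(\sqrt M)$. Hence $\Lambda\le(\beta+c_\beta\gamma)M/2+o(M)$, and (ii) holds if $\gamma<\beta/c_\beta$.

{\it Protocol (3).} Let $v\ge e^{-1}-\beta/2$ and $c_0=\sqrt{2/v}$. In case (i) there is no restart, and $s_0\le p_0N_0\le C_0^{-2}\le v/2$. This gives (i) with $c=v/2$.

For (iii), suppose again that there are no arrivals. Each slot is unsuccessful with probability at least $1/2$, and boundedly many such slots force a restart. With probability $1/2$, the new $p$ lies in $[e^{-2},e^{-1}]$. Consecutive successes then empty the system, after which the credit runs out.

For (ii), a success in a slot $n<M$ with $C_n>\sqrt M$ has probability at most $\E N_n/M^2\le(1+\lambda)/M$. So $\E C_\tau=O(\sqrt M)$. Let $\rho$ be the number of restarts in slots $n<\tau$. The recursion for the credit gives $\sum_{n<\tau}J_n\ge v\tau-C_0-\rho$, whence
$$
\Lambda\le\beta M/2+C_0+\E\rho .
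$$
It remains to show that $\E\rho=o(M)$.

Choose $v'>v$ and $\kappa>0$ such that $xe^{-x}>v'$ for $|\log x|\le2\kappa$, and put $b=\lfloor M^{1/5}\rfloor$. A {\it run} is an interval $[n,n')$ between consecutive times at which $p$ is fresh. Call a run with $n<\tau$ {\it long} if $n'\ge\min(n+b,\tau)$, or if $|\log(N_t/N_n)|>\kappa$ for some $t$ in the run. There are at most $M/b+W/\kappa+1$ long runs.

Consider a run that starts at $n<\tau$ with $N_n\le M^2$. With probability at least $c'/\log^2M$, where $c'>0$ is a constant, the fresh $p$ satisfies $|\log(pN_n)|\le\kappa$. In this case, for large $M$, the cap $p^{-1/4}$ exceeds $b$, and $s_t\ge v'$ as long as the run continues with $|\log(N_t/N_n)|\le\kappa$. During this time, and for up to $b$ slots, the credit dominates a random walk with steps $\text{Bernoulli}(v')-v$. This walk stays non-negative forever with positive probability. So the run is long with conditional probability at least $c''/\log^2M$, with $c''>0$. Finally, $\Pp(\max_{n\le M}N_n>M^2)=O(1/M)$ and $\rho\le M$. Hence $\E\rho=O(M^{4/5}\log^2M)$, as required. \hfill$\Box$

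\section{Mean Delay}

In this section the $\xi_n$ are Poisson with mean $\lambda$. In a stationary regime, let $D$ be the lifetime of a typical message. By Little's formula, $\E D=\E N_n/\lambda$. Both systems below have $\delta=0$, so Theorem \ref{T2} provides a stationary regime for every $\lambda$.

We first show that the threshold in Example 2 remains visible when the narrow sensors have a positive range. Every neighbourhood there has measure at least $\alpha\min(1,\pi r^2)$, whatever $r_0$ is, but this gives no bound on the delay.

\begin{theorem}\label{T3}
In Example 2, let $0<r_0\le\min(r,R)$ and $\lambda(1-2\alpha)>e^{-1}$. There is $c=c(\lambda,\alpha)>0$ such that $\E D\ge c/r_0^2$ in any stationary regime of any protocol. This order is attained by protocol (1).
\end{theorem}

{\sc Proof.} We may assume that $\E N_n<\infty$. Give narrow messages weight $1$ and wide messages weight $-1$. Then \eqref{drift} holds with $\bar w=1-2\alpha$, and the drift of $H_n$ is at least $\lambda\bar w-s_n-\chi_n$. Here $\chi_n$ is the conditional mean number of narrow messages erased by a narrow winner. Put $\chi=\E\chi_n$.

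Choose $\varepsilon>0$ and an integer $L$ with $\lambda\bar w-q(k)\ge\varepsilon$ for $k>L$. The increments of $H_n$ and of $(H_n-L)^+$ have mean zero, and the latter increment is at least $(H_{n+1}-H_n)\I\{H_n>L\}$. Hence
$$
\chi\ge\varepsilon-(1+\varepsilon)\Pp(N_n\le L),\qquad \chi\ge\varepsilon\Pp(H_n>L).
$$
A slot that brings $2L+1$ narrow arrivals and no wide ones shows that $\Pp(H_n>L)\ge c_1\Pp(N_n\le L)$. Together, these inequalities give $\chi\ge c_2$. Both constants are positive and depend only on $\lambda$ and $\alpha$.

Two narrow arrivals are neighbours with probability $4\pi r_0^2$. So such pairs are created at mean rate at most $4\pi r_0^2\lambda(\E N_n+\lambda)$. Each erasure counted by $\chi_n$ uses up a different pair. Apart from at most $N_0$ of them, these pairs are created after time 0. Averaging over time gives $\chi\le4\pi r_0^2\lambda^2(\E D+1)$. As $\E D\ge1$, the lower bound follows.

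For the upper bound, split the sphere into $m=O(r_0^{-2})$ cells of diameter at most $2r_0$. A winner clears its own cell. Under protocol (1), the Cauchy--Schwarz inequality gives $\E(V_n\mid\F_n)\ge N_n/(em)$. Thus $\E N_n\le em\lambda$ for the system started empty, and therefore in the stationary regime. \hfill$\Box$

In Example 3 all types are alike, up to a rotation and an exchange of colours. Even this symmetry does not keep the mean delay finite.

\begin{theorem}\label{T4}
In Example 3, if $\lambda>2/(eS)$, then $\E D=\infty$ in any stationary regime of any protocol. For $r=2R$ this threshold equals $4/e$ and is sharp: protocol (1) has $\E D<\infty$ for all $\lambda<4/e$.
\end{theorem}

{\sc Proof.} Give the two colours weights $w=\pm1$, and let $H_n$ be the total weight. Let $d(z)$ be the number of neighbours of $z$ in $X_n$, and let $P_n=\frac12\sum_zd(z)$ be the number of pairs of neighbours. We drop the index $n$ and write $\partial$ for the conditional mean increment in one slot.

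A winner $z$ changes $H$ by $w(z)(d(z)-1)$, and $\sum_zw(z)d(z)=0$. It destroys exactly $\sum_yd(y)$ pairs, where $y$ runs over its neighbours, because these all have one colour. The arrivals add to $H$ an independent term with mean 0 and variance $\lambda$. Thus
\begin{align*}
\partial N&=\lambda-s-2\theta P,\\
\partial(H^2)&=\lambda-2\theta H^2+\theta\sum\nolimits_z(d(z)-1)^2,\\
\partial P&=\lambda S(N-s-2\theta P)+\lambda^2S/2-\theta\sum\nolimits_zd(z)^2 .
\end{align*}
For $Q=H^2+P-(2+\lambda S)N$, the terms in $\sum_zd(z)^2$ and in $\theta P$ cancel:
\begin{equation}\label{Q}
\partial Q=\lambda SN-2\theta H^2+O(1),
\end{equation}
where the error is bounded by a constant depending only on $\lambda$. Let $\lambda S>2/e$. We have $\theta H^2\le q(N)N$ and $Q\le2N^2$. So there is $L$ such that $\partial Q\ge1$ whenever $Q>L$.

Suppose that $\E N<\infty$ in a stationary regime. If $Z,Z'$ are identically distributed real random variables, then $\E(Z'-Z)^+=\E(Z'-Z)^-$; to see this, truncate both to $[-k,k]$ and let $k\to\infty$. Apply this fact to
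$$
N_{n+1}^2-N_n^2\le-N_nV_n+2N_n\xi_n+\xi_n^2 .
$$
It shows that $\E N_nV_n<\infty$. Since $|Q_{n+1}-Q_n|$ is at most a constant times $(V_n+\xi_n)(N_n+\xi_n)$, the increments of $Q_n$ are integrable. So the increment of $(Q_n-L)^+$ has mean zero, and
$$
0\ge\E(Q_{n+1}-Q_n;\,Q_n>L)\ge\Pp(Q_n>L).
$$
But a sufficiently large batch of one colour makes $Q>L$, so the last probability is positive. This contradiction proves the first statement.

If $r=2R$, then $S=1/2$ and $H^2=N^2-4P$. By \eqref{Q}, under protocol (1),
\begin{align*}
\partial(Q+4N)&=(\lambda/2-2s)N+O(1)\\
&\le-(2/e-\lambda/2)N+O(1).
\end{align*}
For $\lambda<4/e$ we have $Q+4N\ge0$. Summing from the empty state shows that the time averages of $\E N_n$ are bounded. By Theorem \ref{T2} and Fatou's lemma, the stationary mean is finite. \hfill$\Box$

\section{Conclusions}

For symmetric removal rules, common transmission probabilities and non-degenerate i.i.d.\ input with finite mean, the capacity of the system with multiple departure is $1/(e\delta)$. It is the same for full information and for binary feedback. Thus the infinite capacity found in \cite{FTG} persists exactly when Hall's condition $\delta=0$ holds. This condition does not guarantee a finite mean delay, even for Poisson input and a homogeneous geometry.

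We have not treated the critical case $\lambda\delta=e^{-1}$, input with infinite mean, or non-symmetric kernels. Theorems \ref{T3} and \ref{T4} concern variants of the model of \cite{FTG}, and do not decide the conjecture made there for the original model. A further problem is to find, for a general kernel, the largest rate that can be carried with finite mean delay.

\end{document}
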